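# Distributional Learning at the Price of Mean Regression: Non-crossing Quantile Networks without Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a conditional distribution can be learned at the statistical price of a conditional mean. Suppose only that the response is bounded and that its quantile curves lie in a class $\mathcal F$ containing zero. For every such class and every covariate distribution, the minimax rate in 1-Wasserstein distance is, up to logarithms, no worse than that of Gaussian regression over the conditional means of the model. For convex $\mathcal F$ containing the constants, the distribution and its mean have the same minimax rate up to logarithms. No density, margin condition or smoothness in the quantile level is needed. The result follows from an oracle inequality for a new non-crossing estimator, valid also for adaptively collected data. We further prove sharp rates for the usual check loss estimator, show that the non-crossing constraint can improve its rate polynomially, and give an application to distributional reinforcement learning.

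## 1 Introduction

Quantile networks estimate a conditional distribution by fitting many quantile curves at once, and they are a standard tool in distributional reinforcement learning (Bellemare et al., 2017; Dabney et al., 2018). The non-crossing quantile (NQ) network of Shen et al. (2025) divides this task between a Mean net, which outputs the average of the quantiles, and a Gaps net, which outputs their spacings. This design raises a basic question. Once the mean has been paid for, what do the gaps cost?

Existing guarantees leave this open. They concern particular smoothness classes, and they usually bound the conditional density from above and below. At a single level some such condition is unavoidable, since the median of a nearly fair coin cannot be estimated uniformly well. Yet these conditions exclude discrete rewards, deterministic transitions and well separated modes, all of which are common in reinforcement learning (RL).

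This paper shows that the conditions can be removed when the whole distribution is the target, and that the gaps then cost at most a polylogarithmic factor. The complexity that matters is that of a *single trimmed mean*, that is, an average of the quantile curves over an interval of levels. Our contributions are the following.

(a) We construct a non-crossing estimator whose Wasserstein risk obeys the oracle inequality of least squares up to logarithms (Theorem 1). This gives a minimax comparison with mean regression for arbitrary classes of quantile curves, which is two-sided for convex classes (Theorem 2).

(b) When the trimmed means have entropy exponent $p<2$, ordinary non-crossing quantile regression attains the rate $N^{-2/(2+p)}$, with no logarithm and no growth in the number of levels (Theorem 3). Dropping the constraint and sorting afterwards can be polynomially worse (Theorem 4).

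(c) We obtain a guarantee for learning return distributions with general function approximation and dependent data (Theorem 5).

**Table 1.** Settings in which recent convergence rates are obtained.

| Paper | Model | Density-type conditions |
|---|---|---|
| Dombry et al. (2023); Park et al. (2026) | $W_1$-Hölder laws, smoothness at most 1 | none |
| Shen et al. (2025) | Hölder curves at $K$ levels | upper and lower |
| Chai et al. (2026) | joint smoothness in covariate and level | upper |
| This paper | arbitrary class of curves | none |

Section 2 discusses earlier work. Section 3 defines the estimator, Section 4 states its guarantees, and Section 5 treats RL. Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Quantile and Distributional Learning Theory

Fast rates for one conditional quantile rest on self-calibration inequalities, which require enough probability mass near that quantile (Steinwart and Christmann, 2011; Padilla et al., 2022). For $K$ Hölder curves, Shen et al. (2025) state an excess risk bound of order $K^2(\log N)^7N^{-2\beta/(2\beta+d)}$ under a local quadratic condition, and use self-calibration to turn it into an estimation error. Huang et al. (2026) study related architectures with fixed $K$ and uniformly positive gaps. In regular models, constrained and rearranged estimators agree to first order with unconstrained ones (Bondell et al., 2010; Chernozhukov et al., 2010).

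Other work treats the whole distribution. When structure is placed on $x\mapsto \mathbb P(Y\le y\mid X=x)$, each threshold $y$ gives a mean regression problem (Madrid Padilla et al., 2025). Structure on quantile curves does not transfer to these functions, which can be discontinuous when all curves are linear. Dombry et al. (2023) and Park et al. (2026) obtain exact Wasserstein rates without densities by local averaging, for laws that are Hölder in $W_1$ with exponent at most one. Chai et al. (2026) prove an oracle inequality whose stochastic term is the size of the entire generator, and Bilodeau et al. (2023) use the entropy of the entire class of conditional densities. Our stochastic term involves only one scalar function of $x$.

In RL, distributions are known to be about as easy to learn as values in tabular models (Rowland et al., 2024). Kuang et al. (2026) reach a similar conclusion for Hölder quantile processes and independent transitions.

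Our estimator borrows two ideas. The Mean net comes from Shen et al. (2025). Optimizing over latent ranks that are uncorrelated with the covariates comes from regression rank scores (Gutenbrunner and Jurečková, 1992) and vector quantile regression (Carlier et al., 2016). The main new ingredient is the stability inequality in Lemma 1.

## 3 Methodology

### 3.1 Background and problem formulation

Let $Y\in[0,1]$, and let $X$ take values in a measurable space $\mathcal X$. A *quantile function* is a measurable map $a:\mathcal X\times(0,1]\to[0,1]$ that is nondecreasing and left-continuous in the level $\tau$. We extend it by $0$ for $\tau\le0$ and by $1$ for $\tau>1$, and often suppress $x$. The true quantile function is $Q$. The 1-Wasserstein distance and the trimmed mean over an interval $I$ are
$$
W(a,b)(x)=\int_0^1|a(x,\tau)-b(x,\tau)|\,d\tau,\qquad a_I(x)=\frac1{|I|}\int_Ia(x,\tau)\,d\tau .
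$$
For any family of disjoint intervals,
$$
\sum_I|I|^2(a_I-b_I)^2\le\Big(\sum_I|I|\,|a_I-b_I|\Big)^2\le W(a,b)^2. \tag{1}
$$

**Assumption 1.** The sample $(X_i,Y_i)_{i=1}^N$, $N\ge2$, is adapted to a filtration $(\mathcal H_i)$. Given $\mathcal H_{i-1}$ and $X_i$, the response $Y_i$ has quantile function $Q(X_i,\cdot)$.

The covariates may depend on the past in any way. By the randomized probability integral transform, we may write $Y_i=Q(X_i,U_i)$, where $U_i$ is uniform and independent of $X_i$ and the past. For an integer lag $\ell\ge1$, we measure error under
$$
\bar\mu=\frac1N\sum_{i=1}^N\mathrm{Law}\big(X_i\mid\mathcal H_{(i-\ell)\vee0}\big). \tag{2}
$$
For i.i.d. data we take $\ell=1$, and $\bar\mu$ is the law $\mu$ of $X$.

We write $P_N$ for the sample average and $\|g\|_N^2=P_Ng^2$. Constants $c,C$ and those implicit in $\lesssim$ are universal unless stated otherwise. For infinite classes we assume, as usual, that suprema are measurable and empirical minimizers exist.

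### 3.2 Non-crossing networks with a Mean net at every scale

Let $J=\lceil\log_2N\rceil$ and $K=2^J$. Let $\mathcal D_j$ consist of the intervals $((k-1)2^{-j},k2^{-j}]$, $1\le k\le 2^j$, and put $\mathcal D=\bigcup_{j=0}^J\mathcal D_j$. The left and right halves of $I$ are $I^-$ and $I^+$.

Fix a finite *base class* $\mathcal B$ of functions $\mathcal X\to[0,1]$, such as a cover of a class of ReLU networks. A parameter $\theta=(f_I)_{I\in\mathcal D}$ assigns a Mean net $f_I\in\mathcal B$ to each interval. Write $f_1,\dots,f_K$ for the nets of the cells $I_1,\dots,I_K$ of $\mathcal D_J$.

These $K$ heads are put in order by bisection. Set $a_0=0$ and $a_{K+1}=1$. Starting from $(l,r)=(0,K+1)$, and whenever $r-l\ge2$, define
$$
k=\lfloor(l+r)/2\rfloor,\qquad a_k=\operatorname{clip}(f_k;a_l,a_r):=\min\{\max\{f_k,a_l\},a_r\},
$$
and recurse on $(l,k)$ and $(k,r)$. The output is $a_\theta(x,\tau)=a_k(x)$ for $\tau\in I_k$. It is non-crossing, and it is a ReLU network whenever the heads are. Each $a_k$ depends only on the heads along its bisection path, of which there are at most $J+1$.

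### 3.3 Training

If the ranks $U_i$ were observed, we could use least squares. We therefore minimize the squared error over all rank vectors that look independent of the covariates.

Independence is checked with three finite families of tests. Take any two parameters $(f_I)$ and $(f_I')$ with outputs $a$ and $b$. Put $\Delta=a-b$, $D_I=f_I-f_I'$ and $\chi_I=1_{I^+}-1_{I^-}$. Let $\eta(\tau)$ be the smallest element of $\{2^{-J},\dots,\frac12,1\}$ that is at least $|\Delta(\tau)|$. Define
$$
\begin{aligned}
\widetilde\Delta(\tau)&=D_{(0,1]}+\sum_{j<J}\sum_{I\in\mathcal D_j}\tfrac12(D_{I^+}-D_{I^-})\chi_I(\tau),\\
G_I&=\{a(s)-b(s+2h)-h\}_++\{b(s-h)-a(s+h)-h\}_+,\qquad I=(s,s+h]\in\mathcal D,\\
z(\tau)&=a(\tau)-\operatorname{clip}\big(a(\tau);\,b(\tau-\eta(\tau)),\,b(\tau+\eta(\tau))\big).
\end{aligned}
$$
Thus $\widetilde\Delta$ rebuilds $\Delta$ from the Mean nets, and $G_I$ detects a rectangle between the two graphs. The function $z$ is the part of $\Delta$ that cannot be explained by a comparable change of level.

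As the two parameters, $I$ and $\tau$ vary, let

- $\mathcal G_1$ consist of the functions $D_I$;
- $\mathcal G_2$ consist of the functions $G_I$ and $(\Delta-\widetilde\Delta)(\cdot,\tau)/(J+2)$;
- $\mathcal G_3$ consist of the functions $z(\cdot,\tau)$.

All are functions of $x$ bounded by one in absolute value. A member of $\mathcal G_r$ is determined by one dyadic interval and $O(J^{r-1})$ elements of $\mathcal B$. Hence
$$
\delta_r^2:=\frac4N\log\{6(J+1)K^2N|\mathcal G_r|\}\lesssim J^{r-1}\delta^2,\qquad\text{where }\ \delta^2:=\frac{\log(N|\mathcal B|)}N. \tag{3}
$$

**Definition 1.** A vector $u\in\{1/K,\dots,1\}^N$ is *balanced* if
$$
\Big|\frac1N\sum_{i=1}^Ng(X_i)\big(1\{u_i\in S\}-|S|\big)\Big|\le\delta_r|S|^{1/2}\|g\|_N+\delta_r^2 \tag{4}
$$
for $r=1,2,3$, all $g\in\mathcal G_r$, and all intervals $S\subset(0,1]$ that are unions of cells $I_k$.

The estimator is $\widehat Q=a_{\hat\theta}$, where $(\hat\theta,\hat u)$ minimizes
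$$
\mathcal L_N(\theta,u)=\frac1N\sum_{i=1}^N\{Y_i-a_\theta(X_i,u_i)\}^2+\sum_{I\in\mathcal D}|I|\,\|(a_\theta)_I-f_I\|_N^2 \tag{5}
$$
over all $\theta$ and all balanced $u$. If no balanced vector exists, $\hat\theta$ is arbitrary. The second term asks each trimmed mean of the output to agree with its own Mean net.

## 4 Learning Guarantees

### 4.1 Non-asymptotic error bound with misspecification

The central fact is deterministic. Two networks that both fit the data with balanced ranks must be close in Wasserstein distance, even when their ranks are far apart.

**Lemma 1 (Stability).** For every sample, all $\theta,\theta'$ and all balanced $u,v$,
$$
\|W(a_\theta,a_{\theta'})\|_N^2\lesssim\mathcal L_N(\theta,u)+\mathcal L_N(\theta',v)+J^2\delta^2 .
$$

The network has $2K-1$ components, but the bound charges for only $J^2$ of them. Next, define the approximation error
$$
\varepsilon^2=\max_{I\in\mathcal D}\min_{f\in\mathcal B}\mathbb E\|f-Q_I\|_N^2 .
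$$

**Lemma 2 (Approximation).** Under Assumption 1, the vector $u_i^*=\lceil KU_i\rceil/K$ is balanced with probability at least $1-1/N$. There is a nonrandom $\theta^*$ such that
$$
\mathbb E\mathcal L_N(\theta^*,u^*)+\mathbb E\|W(a_{\theta^*},Q)\|_N^2\lesssim J^2\varepsilon^2+1/N .
$$

**Theorem 1 (Oracle inequality).** Under Assumption 1, for every $Q$, every finite base class and every lag $\ell$,
$$
\mathbb E\int W(\widehat Q,Q)^2\,d\bar\mu\le C(\log N)^2\Big\{\varepsilon^2+\frac{\ell\log(N|\mathcal B|)}N\Big\}.
$$

Up to logarithms, this is the bound for least squares over $\mathcal B$, with trimmed means in place of the mean. The approximation error enters *squared* even when $Y$ has atoms. In contrast, the excess check loss grows linearly when an atom is displaced.

**Corollary 1.** Let the data be i.i.d. with $X\in[0,1]^d$. Suppose all curves $Q(\cdot,\tau)$ lie in a Hölder ball of smoothness $\beta>0$ and radius $B$. For a suitable base class of ReLU networks,
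$$
\mathbb E\int W(\widehat Q,Q)^2\,d\mu\le C_{\beta,d,B}(\log N)^5N^{-2\beta/(2\beta+d)} .
$$

### 4.2 Minimax comparison with mean regression

In the rest of Section 4 the data are i.i.d., with a fixed covariate law $\mu$. Let $\mathcal F$ be a class of measurable functions $\mathcal X\to[0,1]$. Define the model and its class of conditional means by
$$
\mathcal Q(\mathcal F)=\{Q:\ Q(\cdot,\tau)\in\mathcal F\text{ for all }0<\tau<1\},\qquad\mathcal M(\mathcal F)=\{Q_{(0,1]}:Q\in\mathcal Q(\mathcal F)\}.
$$
Rescaling the level shows that $\mathcal M(\mathcal F)$ contains every trimmed mean of the model. It contains $\mathcal F$. For convex $\mathcal F$ it lies in the uniform closure of $\mathcal F$, because Riemann sums of $Q(x,\cdot)$ converge uniformly in $x$.

Let $H(t)$ be the log covering number of $\mathcal M(\mathcal F)$ by closed $L^2(\mu)$ balls of radius $t$ centered in the class. Put
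$$
e_N=\inf_{t>0}\{t^2+H(t)/N\}.
$$
We compare three minimax risks:

- $R_N^{\rm dist}$, for estimating $Q\in\mathcal Q(\mathcal F)$ under the loss $\int W^2d\mu$;
- $R_N^{\rm mean}$, for estimating only the conditional mean in the same model, under squared $L^2(\mu)$ loss;
- $R_N^{\rm Gauss}$, for estimating $m\in\mathcal M(\mathcal F)$ under squared $L^2(\mu)$ loss, when $Y$ is $m(X)$ plus standard Gaussian noise.

**Theorem 2.** Let $\mu$ be arbitrary, and let $\mathcal F$ be any class containing the zero function.

(i) We have
$$
R_N^{\rm dist}\lesssim(\log N)^2\Big(e_N+\frac{\log N}N\Big)\lesssim(\log N)^3\Big(R_N^{\rm Gauss}+\frac1N\Big).
$$

(ii) If $\mathcal F$ is also convex and contains the constant one, then $e_N\lesssim(\log N)(R_N^{\rm mean}+1/N)$, and hence
$$
R_N^{\rm mean}\le R_N^{\rm dist}\le C(\log N)^3\Big(R_N^{\rm mean}+\frac1N\Big).
$$

There is no restriction on the growth of the entropy. Part (ii) covers Hölder and Sobolev balls, additive models, monotone or convex curves, and infinitely wide shallow networks of bounded variation norm.

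Two features of the statement are necessary. First, $W_1$ cannot be replaced by $W_2$. For a Bernoulli response without covariates, a two-point argument gives squared $W_2$ risk at least $cN^{-1/2}$. Second, $\mathcal M(\mathcal F)$ cannot be replaced by $\mathcal F$ in general. Threshold indicators on $[0,1]$ have logarithmic entropy, but their model contains binary isotonic regression, whose minimax risk under uniform design has order $N^{-2/3}$.

### 4.3 Sharp rates for the check loss

We next study the usual training criterion. Let $\rho_\tau(y)=y(\tau-1\{y<0\})$. In this subsection and the next, $K$ is any power of two and $\tau_k=(k-\frac12)/K$. Let $\widehat Q^{\rm nc}$ be the step function whose values minimize
$$
\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\rho_{\tau_k}(Y_i-f_k(X_i))\quad\text{over }f_1\le\dots\le f_K\text{ in }\mathcal F. \tag{6}
$$
Define the excess risk $\mathcal R(a)=\mathbb E\int_0^1\{\rho_\tau(Y-a(X,\tau))-\rho_\tau(Y-Q(X,\tau))\}d\tau$. Write $F_a$ for the conditional distribution function of $a$. The quantile representation of the continuous ranked probability score (Gneiting and Ranjan, 2011) and Cauchy–Schwarz give
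$$
2\mathcal R(a)=\int\!\!\int_0^1(F_a-F_Q)^2\,dy\,d\mu\ge\int W(a,Q)^2d\mu. \tag{7}
$$

**Theorem 3.** Let $Q\in\mathcal Q(\mathcal F)$. Suppose the sup-norm log covering number of $\mathcal M(\mathcal F)$ at every radius $t$ is at most $At^{-p}$, where $A\ge1$ and $0<p<2$. Then
$$
\mathbb E\mathcal R(\widehat Q^{\rm nc})\le C_p(A/N)^{2/(2+p)}+K^{-2}/2 .
$$

For a Hölder ball with $\beta>d/2$ and any $K\ge\sqrt N$, this gives $N^{-2\beta/(2\beta+d)}$ with no logarithm. For uniform $X$ and a ball containing the constant one, the rate is optimal. Indeed, the submodel in Appendix A.4 has the Kullback–Leibler bound of Gaussian regression, so the usual Fano lower bound applies.

### 4.4 The effect of the non-crossing constraint

Averages of unconstrained heads range over the convex hull of $\mathcal F$. Averages of ordered heads stay in $\mathcal M(\mathcal F)$, which can be much smaller. The next result shows that this difference can change the rate.

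**Theorem 4.** For every sufficiently large $N$, there are a covariate law $\mu$, a class $\mathcal F$ and $Q\in\mathcal Q(\mathcal F)$ with the following properties for all powers of two $K\ge N$.

(i) For every $\zeta>0$, $\ \mathbb E\int W(\widehat Q^{\rm nc},Q)^2d\mu\le C_\zeta N^{-3/4+\zeta}$.

(ii) Let $\widehat Q^{\rm un}$ be any minimizer of (6) without the ordering constraint, followed by any monotonization that preserves the average of the heads at each $x$. Then $\mathbb E\int W(\widehat Q^{\rm un},Q)^2d\mu\ge cN^{-1/2}$.

Part (ii) covers both sorting and isotonic projection.

## 5 Applications to Reinforcement Learning

Consider a Markov decision process with discount $\gamma<1$ and rewards in $[0,1-\gamma]$. Let $x$ denote a state–action pair. A policy $\pi$ induces a transition kernel $P^\pi$ on such pairs. For a quantile function $Z$, let $\mathcal TZ(x,\cdot)$ be the quantile function of $R+\gamma Z(X',V)$. Here $(R,X')$ is a transition from $x$ under $\pi$, and $V$ is an independent uniform variable. The quantile function $Z^\pi$ of the return is the fixed point of $\mathcal T$.

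### 5.1 Fitted iteration

Start from any network output $Z^{(0)}$. For $m=1,\dots,M$:

1. Collect $N$ new transitions by any history-dependent rule.
2. Complete each next state to a pair $X_i'$ with a fresh action from $\pi$. Set $Y_i=R_i+\gamma Z^{(m-1)}(X_i',V_i)$ with a fresh uniform $V_i$.
3. Let $Z^{(m)}$ be the estimator (5) computed from $(X_i,Y_i)_{i=1}^N$.

### 5.2 Theoretical results

Let $\bar\mu_m$ be the measure (2) for round $m$, and let $\nu$ be an initial distribution.

**Assumption 2 (Completeness).** For every $\theta$ and $I\in\mathcal D$, the function $(\mathcal Ta_\theta)_I$ is within $\varepsilon$ of $\mathcal B$ in sup norm.

**Assumption 3 (Coverage).** Almost surely, $\nu(P^\pi)^t\le c_\nu\bar\mu_m$ for all $t\ge0$ and $m\le M$.

**Theorem 5.** Under Assumptions 2 and 3,
$$
\mathbb E\int W(Z^{(M)},Z^\pi)\,d\nu\le\frac{C\sqrt{c_\nu}\,\log N}{1-\gamma}\Big\{\varepsilon+\sqrt{\frac{\ell\log(N|\mathcal B|)}N}\Big\}+\gamma^M .
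$$

This has the form of the usual bound for fitted evaluation of the value alone.

Assumption 2 can hold for returns with no density. Let $\mathcal X=[0,1]^d$ and $(R,X')=(r(x,\xi),\Phi(x,\xi))$, with noise $\xi$ of any fixed law. Suppose $r$ and $\Phi$ are Lipschitz in $x$ with constants $L_r$ and $L_\Phi<1/\gamma$. Put $L_0=L_r/(1-\gamma L_\Phi)$, and let $\mathcal B$ be a minimal $\varepsilon$-net inside the class of $L_0$-Lipschitz functions into $[0,1]$. Clipping preserves this class, so $r(x,\xi)+\gamma a_\theta(\Phi(x,\xi),V)$ is $L_0$-Lipschitz in $x$. Its quantiles and trimmed means are then $L_0$-Lipschitz too. Since $\log|\mathcal B|=O(\varepsilon^{-d})$, the statistical term in Theorem 5 has order $N^{-1/(d+2)}\log N$.

## 6 Conclusion

The cost of learning a conditional distribution in 1-Wasserstein distance is controlled by the complexity of its trimmed means. This holds for arbitrary function classes and requires no regularity of the response distribution. It gives a statistical role to both the Mean net and the non-crossing constraint.

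The results have three limitations. The estimator (5) is defined by a combinatorial search, and we claim no efficient algorithm for it. Responses are bounded and scalar. Finally, we do not know whether the logarithms in Theorems 1 and 2 can be removed.

# Appendix

## A Proofs of Theorems and Lemmas

### A.1 An inequality for two monotone graphs

Fix $x$ and two outputs $a,b$, with the notation of Section 3.3. Put
$$
\Lambda=\sum_{I\in\mathcal D}|I|^2G_I,\qquad\psi=\Delta-z .
$$
If $\Delta(\tau)\ge0$, then $\psi(\tau)=\min\{a(\tau),b(\tau+\eta(\tau))\}-b(\tau)\ge0$. If $\Delta(\tau)\le0$, then $\psi(\tau)=\max\{a(\tau),b(\tau-\eta(\tau))\}-b(\tau)\le0$.

**Lemma S1.**

(i) $W(a,b)^2\le40\Lambda+100K^{-2}$.

(ii) $\int_0^1z^2\,d\tau\le18\Lambda+9K^{-2}$.

(iii) For $u,v\in(0,1]$ and $e=a(u)-b(v)$, with the integral oriented from $u$ to $v$,
$$
\frac12\sum_{I\in\mathcal D:\,u\in I}|I|G_I\le\int_u^v\psi\,d\tau+6e^2+K^{-2}.
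$$

The purpose of subtracting $z$ is to make the error in (iii) quadratic in $e$.

*Proof.* (i) For $\tau\in I=(s,s+h]$, monotonicity gives
$$
|\Delta(\tau)|\le G_I+h+\{a(s+h)-a(s)\}+\{b(s+2h)-b(s-h)\}.
$$
Integrate over $I$ and sum over the dyadic intervals of length $h$. The two increments sum to at most $1$ and $3$, so $W\le\Lambda/h+5h$. If $W\ge10/K$, take the dyadic $h\in(W/20,W/10]$. It is at least $1/K$, and we get $\Lambda\ge W^2/40$.

(ii) Suppose $t=|z(\tau)|\ge3/K$. Note that $t\le|\Delta(\tau)|\le\eta(\tau)$. Take the dyadic $h\in(t/6,t/3]$.

If $z(\tau)>0$, then $t=a(\tau)-b(\tau+\eta(\tau))$, which forces $\tau+\eta(\tau)\le1$. Let $I=(s,s+h]$ be the right neighbor of the dyadic interval of length $h$ containing $\tau$. Then $\tau\le s$ and $s+2h\le\tau+\eta(\tau)$. Hence $I\in\mathcal D$ and $G_I\ge t-h$.

If $z(\tau)<0$, use the left neighbor. It satisfies $s+h\le\tau$ and $s-h\ge\tau-\eta(\tau)>0$, so again $G_I\ge t-h$.

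In both cases $t^2\le9|I|G_I$. Each $I$ has at most two neighbors, so integration over $\tau$ proves (ii).

(iii) Let $\langle u,v\rangle$ be the interval between $u$ and $v$. We first show that
$$
\int_{\langle u,v\rangle}|\psi|\le\int_u^v\psi+5e^2+K^{-2}. \tag{8}
$$
Suppose $u\le v$. If $\tau\in[u,v]$ and $\Delta(\tau)<0$, then
$$
a(u)\le a(\tau)<b(\tau)\le b(v).
$$
So $|\Delta(\tau)|\le|e|$ and $\eta(\tau)\le\bar\eta:=2|e|+1/K$. With $\bar b=\operatorname{clip}(b;a(u),b(v))$, this gives $|\psi(\tau)|\le\bar b(\tau)-\bar b(\tau-\bar\eta)$. The right side is nonnegative on $\mathbb R$ and has integral at most $\bar\eta|e|$. Thus the negative part of $\psi$ on $[u,v]$ has integral at most $\bar\eta|e|$, and (8) follows from $2\bar\eta|e|\le5e^2+K^{-2}$.

If $u>v$, the positive part of $\psi$ is bounded in the same way by $\bar b(\tau+\bar\eta)-\bar b(\tau)$, with $\bar b=\operatorname{clip}(b;b(v),a(u))$.

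Now suppose $a(u)>b(u)$. For $y\in(b(u),a(u))$, define
$$
\sigma(y)=\sup\{\tau:b(\tau)<y\},\qquad\kappa(y)=\min\{\sigma(y)-u,\ a(u)-y\}\ge0 .
$$
Let $u\in I=(s,s+h]$. The second term of $G_I$ vanishes, and every $y\in(b(s+2h),a(s)-h)$ has $\kappa(y)\ge h$. Therefore $G_I\le|\{y:\kappa(y)\ge h\}|$. Summing over dyadic $h$ gives
$$
\frac12\sum_{I\ni u}|I|G_I\le\int\kappa(y)\,dy. \tag{9}
$$

The values $y\ge b(v)$ contribute at most $e^2/2$ to this integral. If $y<b(v)$, then $u\le\sigma(y)\le v$. For each $\tau\in(\sigma(y)-\kappa(y),\sigma(y))$, we then have $\tau\in[u,v]$, $b(\tau)<y<a(\tau)$, and
$$
\eta(\tau)\ge\Delta(\tau)>a(u)-y>\sigma(y)-\tau .
$$
It follows that $b(\tau+\eta(\tau))\ge y$, and hence that $y\in(b(\tau),b(\tau)+\psi(\tau)]$. Fubini's theorem gives
$$
\int\kappa\le\int_{\langle u,v\rangle}|\psi|+e^2/2 .
$$
Together with (8) and (9), this proves (iii).

If $a(u)<b(u)$, reverse both axes, using $\sigma(y)=\inf\{\tau:b(\tau)>y\}$ and $\kappa(y)=\min\{u-\sigma(y),y-a(u)\}$. If $a(u)=b(u)$, then $G_I=0$ for all $I\ni u$, and (8) suffices. ∎

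### A.2 Proof of Lemma 1

Let $a=a_\theta$ and $b=a_{\theta'}$. Put
$$
E=\mathcal L_N(\theta,u)+\mathcal L_N(\theta',v),\qquad\varrho^2=P_N\Lambda+K^{-2}.
$$
For a function $\phi(x,\tau)$, write $\|\phi\|_*^2=P_N\int_0^1\phi^2d\tau$. By Lemma S1(i) and (ii), $\|W(a,b)\|_N+\|z\|_*\lesssim\varrho$. With $e_i=a(X_i,u_i)-b(X_i,v_i)$, the definition (5) gives
$$
P_Ne^2\le2E,\qquad\sum_{I\in\mathcal D}|I|\,\|\Delta_I-D_I\|_N^2\le2E. \tag{10}
$$
Define the linear functional
$$
T(\phi)=\frac1N\sum_i\int_{u_i}^{v_i}\phi(X_i,\tau)\,d\tau=\int_0^1P_N\big[\phi(X,\tau)(1\{u<\tau\}-1\{v<\tau\})\big]d\tau .
$$
If $\phi(\cdot,\tau)\in\mathcal G_r$ for every $\tau$, applying (4) to both $u$ and $v$ gives
$$
|T(\phi)|\le2\delta_r\|\phi\|_*+2\delta_r^2. \tag{11}
$$

*Step 1: a lower bound on $T(\psi)$.* Since $0\le G_I\le1$, (4) yields
$$
P_N[G_I1\{u\in I\}]\ge|I|P_NG_I-\delta_2(|I|P_NG_I)^{1/2}-\delta_2^2\ge\tfrac12|I|P_NG_I-\tfrac32\delta_2^2 .
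$$
Multiply by $|I|$ and sum over $\mathcal D$, where $\sum_I|I|=J+1$. By Lemma S1(iii), (3) and (10),
$$
\varrho^2\lesssim|T(\psi)|+E+J^2\delta^2. \tag{12}
$$
We now bound $T(\psi)$ using $\psi=\widetilde\Delta+(\Delta-\widetilde\Delta)-z$.

*Step 2: the last two terms.* By (11), $|T(z)|\lesssim J\delta\varrho+J^2\delta^2$.

The Haar expansion of $\Delta$ is the formula for $\widetilde\Delta$ with $\Delta_I$ in place of $D_I$. Orthogonality and (10) give $\|\Delta-\widetilde\Delta\|_*^2\le2E$. Applying (11) to $(\Delta-\widetilde\Delta)/(J+2)$ gives
$$
|T(\Delta-\widetilde\Delta)|\le2\delta_2\sqrt{2E}+2(J+2)\delta_2^2\lesssim E+J^2\delta^2 .
$$

*Step 3: the Mean nets.* For $I\in\mathcal D_j$ with $j<J$,
$$
\int_0^w\chi_I\,d\tau=-\int_0^{|I|/2}1\{\operatorname{dist}(w,\mathbb R\setminus I)>t\}\,dt .
$$
On grid points $w$, each indicator on the right equals $1\{w\in S\}$ for an interval $S\subset I$ that is a union of cells. Hence, for $g\in\mathcal G_1$, (4) gives
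$$
|T(g\chi_I)|\le\delta_1|I|^{3/2}\|g\|_N+\delta_1^2|I| .
$$
By Cauchy–Schwarz, (1) and (10), generation $j$ contributes to $|T(\widetilde\Delta)|$ at most a constant times
$$
\delta_1\Big(\sum_{I\in\mathcal D_{j+1}}|I|^2\|D_I\|_N^2\Big)^{1/2}+\delta_1^2\le\delta_1\big(\|W(a,b)\|_N+\sqrt{2E}\big)+\delta_1^2 .
$$
The term $D_{(0,1]}$ obeys the same bound by (11). Summing over generations,
$$
|T(\widetilde\Delta)|\lesssim J\delta(\varrho+\sqrt E)+J\delta^2 .
$$

Inserting Steps 2 and 3 into (12) gives $\varrho^2\lesssim J\delta\varrho+E+J^2\delta^2$. Therefore $\|W(a,b)\|_N^2\lesssim\varrho^2\lesssim E+J^2\delta^2$. ∎

### A.3 Proofs of Lemma 2, Theorem 1 and Corollary 1

*Proof of Lemma 2.* Fix $g\in\mathcal G_r$ and $S$. The sum $\Sigma=\sum_ig(X_i)(1\{u_i^*\in S\}-|S|)$ is a martingale when $X_i$ is revealed before step $i$. Its increments are bounded by one, and its predictable variation satisfies $V\le N|S|\|g\|_N^2\le N$. Freedman's (1975) inequality gives
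$$
\mathbb P(|\Sigma|\ge\sqrt{2wt}+t,\ V\le w)\le2e^{-t}.
$$
Apply this for $w=1,2,4,\dots,2^J$, with $t\ge1$. With probability at least $1-2(J+1)e^{-t}$, we get $|\Sigma|\le2\sqrt{Vt}+3t$. For $t=N\delta_r^2/4$ this implies (4). A union bound over $r$, $g$ and at most $K^2$ intervals proves the first claim.

Choose $\theta^*=(f_I)$ with $\mathbb E\|f_I-Q_I\|_N^2\le\varepsilon^2$ for all $I$, and let $a=a_{\theta^*}$. In the bisection,
$$
\min\{f_k,a_r\}\le a_k\le\max\{f_k,a_l\}.
$$
Since $Q_{I_k}$ is nondecreasing in $k$, induction shows that $|a_k-Q_{I_k}|$ is at most the largest $|f_n-Q_{I_n}|$ along the path to $k$. Thus $\mathbb E\|a_k-Q_{I_k}\|_N^2\le(J+1)\varepsilon^2$. By Jensen's inequality the same bound holds for $\mathbb E\|a_I-Q_I\|_N^2$. So the second term of (5) has expectation $O(J^2\varepsilon^2)$.

A monotone function into $[0,1]$ is within $1/K$ of its cell averages in squared $L^2$ distance. Since $U_i$ is independent of $X_i$,
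$$
\mathbb EP_N\{Y-a(X,u^*)\}^2=\mathbb E\|Q-a\|_*^2\le2/K+2(J+1)\varepsilon^2 .
$$
Finally, $\|W(a,Q)\|_N\le\|Q-a\|_*$. ∎

*Proof of Theorem 1.* Write $a^*=a_{\theta^*}$. When $u^*$ is balanced, $\mathcal L_N(\hat\theta,\hat u)\le\mathcal L_N(\theta^*,u^*)$. Since $W\le1$ always, Lemmas 1 and 2 give
$$
\mathbb E\|W(\widehat Q,a^*)\|_N^2\lesssim J^2(\varepsilon^2+\delta^2).
$$

To pass to $\bar\mu$, let $\mathcal G$ consist of the products $|a_\theta-a^*|(\cdot,\tau)\,|a_\theta-a^*|(\cdot,\tau')$. Each is determined by two cells and at most $2(J+1)$ heads, so $\log|\mathcal G|\lesssim JN\delta^2$. For $g\in\mathcal G$ we have $e^{-g}\le1-g/2$. Hence, along each residue class of $i$ modulo $\ell$, successive conditioning gives
$$
\mathbb E\exp\sum_i\Big\{\tfrac12\mathbb E[g(X_i)\mid\mathcal H_{(i-\ell)\vee0}]-g(X_i)\Big\}\le1 .
$$
The expected maximum of this sum over $\mathcal G$ is therefore at most $\log|\mathcal G|$. Adding the residue classes,
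$$
\mathbb E\max_{g\in\mathcal G}\Big(\frac12\int g\,d\bar\mu-P_Ng\Big)\lesssim\ell J\delta^2 .
$$
The function $W(\widehat Q,a^*)^2$ is an average of members of $\mathcal G$. So
$$
\mathbb E\int W(\widehat Q,a^*)^2d\bar\mu\lesssim J^2(\varepsilon^2+\delta^2)+\ell J\delta^2 .
$$
Because $a^*$ is nonrandom, $\mathbb E\int W(a^*,Q)^2d\bar\mu=\mathbb E\|W(a^*,Q)\|_N^2$. Lemma 2 and the triangle inequality finish the proof. ∎

*Proof of Corollary 1.* The Hölder ball is closed and convex, so it contains every $Q_I$. By Theorem 5 and Lemma 5 of Schmidt-Hieber (2020), for small $t$ there is a finite set of ReLU networks, of log cardinality $O(t^{-d/\beta}\log^3(1/t))$, that approximates the ball within $t$ in sup norm. Clip these networks to $[0,1]$ and apply Theorem 1 with $t=N^{-\beta/(2\beta+d)}$. ∎

### A.4 Proof of Theorem 2

(i) Apply Theorem 1 with $\mathcal B$ a minimal $t$-cover of $\mathcal M(\mathcal F)$, and optimize over $t$. This proves the first inequality.

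Next, $\mathcal M(\mathcal F)$ is closed under multiplication by $s\in[0,1]$. For $s>0$, use the quantile function equal to zero for $\tau\le1-s$ and to $Q(\cdot,(\tau-1+s)/s)$ otherwise. In Gaussian regression the Kullback–Leibler divergence is $\|m-m'\|_{L^2(\mu)}^2/2$. Lemma S2 below now gives the second inequality.

(ii) Let $\omega(\tau)=\tau(1-\tau)/2$. For $t\in[0,1]$, put
$$
q_t(\tau)=\{1-\omega(\tau)\}\tau+\omega(\tau)t .
$$
Then $q_t(0)=0$, $q_t(1)=1$ and $3/8\le q_t'\le3/2$. The corresponding density is at least $2/3$ and is continuously differentiable in $(t,y)\in[0,1]^2$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(q_t,q_{t'})\le C(t-t')^2$.

For $f\in\mathcal F$, convexity shows that $q_{f(x)}(\tau)$ belongs to $\mathcal Q(\mathcal F)$. Its conditional mean is a constant plus $f/12$. So $f$ can be estimated in this submodel with minimax risk at most $144R_N^{\rm mean}$. Apply Lemma S2 to $\mathcal F$. A finite cover of $\mathcal F$ by closed balls also covers $\mathcal M(\mathcal F)$, so we obtain the bound on $e_N$.

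Finally, $R_N^{\rm mean}\le R_N^{\rm dist}$ follows from (1). ∎

### A.5 Proof of Theorem 3

Let $\alpha=2/(2+p)<1$, let $P$ denote expectation over $(X,U)$, and allow constants to depend on $p$. For $a\in\mathcal Q(\mathcal F)$ and $\Delta=a-Q$, a form of Knight's (1998) identity is
$$
\rho_\tau(Y-a(\tau))-\rho_\tau(Y-Q(\tau))=(1\{U<\tau\}-\tau)\Delta(\tau)+B_\tau,
$$
where
$$
B_\tau=1\{U<\tau\}(Y-a(\tau))_++1\{U\ge\tau\}(a(\tau)-Y)_+\in[0,1].
$$
It follows from $Y\le Q(\tau)$ on $\{U<\tau\}$ and $Y\ge Q(\tau)$ otherwise. Thus $\mathcal R(a)=\int PB_\tau\,d\tau$, and the empirical excess risk is
$$
\mathcal R_N(a)=\int P_NB_\tau\,d\tau-\Xi(a),\qquad\Xi(a)=P_N\int(\tau-1\{U<\tau\})\Delta(\tau)\,d\tau .
$$
Below, the variables $\xi$ are nonnegative and do not depend on $a$.

Apply Lemma S3 to $B_\tau$ with $w=1$ and $\lambda=1/2$, use $B_\tau^2\le B_\tau$, and integrate over $\tau$. This gives
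$$
\int P_NB_\tau\,d\tau\ge\tfrac12\mathcal R(a)-\xi_0,\qquad\mathbb E\xi_0\lesssim(A/N)^\alpha .
$$

We have $1\{\tau<U\}=\sum_I1\{\tau\in I^-\}1\{U\in I^+\}$, where the sum runs over dyadic intervals of all generations. Consequently
$$
\Xi(a)=\sum_{j\ge1}\sum_{I\in\mathcal D_{j-1}}2^{-j}\Big\{(P_N-P)\big[1\{U\in I^+\}\Delta_{I^-}\big]-2^{-j}(P_N-P)\Delta_{I^-}\Big\}.
$$
Since $a$ is non-crossing, $a_{I^-}\in\mathcal M(\mathcal F)$. Apply Lemma S3 to the two terms, with $w=2^{-j}$ and $w=1$ respectively, and with $\lambda_j=1/(32j^2)$. The expression in braces is at most
$$
2\lambda_j2^{-j}P\Delta_{I^-}^2+\xi_I,\qquad\mathbb E\xi_I\lesssim j^22^{-j(1-\alpha)}(A/N)^\alpha .
$$
Sum these bounds using (1), (7) and $\sum_j2\lambda_j\le1/8$. Because $\alpha<1$, we obtain $\Xi(a)\le\mathcal R(a)/4+\xi_1$ with $\mathbb E\xi_1\lesssim(A/N)^\alpha$. Therefore, uniformly over $\mathcal Q(\mathcal F)$,
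$$
\mathcal R(a)\le4\mathcal R_N(a)+4(\xi_0+\xi_1).
$$

The check loss is affine in $\tau$, so (6) minimizes $\mathcal R_N$ over the admissible step functions. Compare with the step function $a^\circ$ whose values are $Q(\cdot,\tau_k)$. It satisfies $|F_{a^\circ}-F_Q|\le1/(2K)$. By (7), $\mathbb E\mathcal R_N(\widehat Q^{\rm nc})\le\mathcal R(a^\circ)\le1/(8K^2)$. ∎

### A.6 Proof of Theorem 4

Let $L=\lceil6N^{1/4}\rceil$, and let $X$ be uniform on $\{1,\dots,L\}\times\{0,\dots,L\}$. Given $X=x$, let $Y$ be Bernoulli with mean $m(x)$, where
$$
m(k,0)=0,\qquad m(k,l)=m_k:=\frac14+\frac k{2L}\quad(l\ge1).
$$
For $0\le k\le L$, put $E_k=\{(k',l):k'>k,\ l\ge1\}$. Let $\mathcal F$ consist of the indicators of the sets $E_k$ and of the sets
$$
E_k\cup\{(k,0)\}\cup(\{k\}\times S),\qquad1\le k\le L,\quad S\subset\{1,\dots,L\}. \tag{13}
$$
The true curves $1\{m>1-\tau\}$ are indicators of sets $E_k$, so $Q\in\mathcal Q(\mathcal F)$.

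(i) Two sets of the form (13) with different $k$ are incomparable, because of the points $(k,0)$. Hence each member of $\mathcal M(\mathcal F)$ has at most one exceptional row. On every other row it vanishes at $l=0$ and is constant for $l\ge1$. It is thus determined by a row index and $2L$ numbers in $[0,1]$. The entropy at radius $t$ is therefore at most $C_pLt^{-p}$ for every $p>0$. Theorem 3 with small $p$ and (7) prove (i).

(ii) At level $\tau=1-s$, the unconstrained estimator is the indicator of a set $\widehat C_s$ that maximizes
$$
\Gamma_s(C)=\sum_i(Y_i-s)1_C(X_i)
$$
over the class. Let $C_s=\{m>s\}$. Let $\hat m$ and $\bar\Gamma$ be the averages, over the $K$ levels, of $1_{\widehat C_s}$ and of the nonnegative gains $\Gamma_s(\widehat C_s)-\Gamma_s(C_s)$. Put
$$
\xi_x=\sum_i1\{X_i=x\}(Y_i-m(x)),\qquad n=\frac N{L(L+1)} .
$$
We have $(m-s)(1_{\widehat C_s}-1_{C_s})\le0$, $\mathbb E\xi_x=0$ and $\sum_x\mathbb E\xi_x^2\le N/4$. By Cauchy–Schwarz,
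$$
\mathbb E\bar\Gamma\le\mathbb E\sum_x\xi_x\{\hat m(x)-m(x)\}\le\tfrac12\sqrt n\,L(L+1)\big(\mathbb E\|\hat m-m\|_{L^2(\mu)}^2\big)^{1/2}. \tag{14}
$$

For $l\ge1$ and large $N$, the variance $v$ of $\xi_{(k,l)}$ satisfies $v\ge3n/16\ge1$. Its fourth moment is at most $3v^2+v\le4v^2$. Hölder's inequality then gives $\mathbb E(\xi_{(k,l)})_+\ge\sqrt v/4\ge\sqrt n/10$.

Let $s\in[m_k,m_{k+1})$ with $1\le k<L$, so that $C_s=E_k$. Use the competitor (13) with $S=\{l\ge1:\xi_{(k,l)}>0\}$. Since $s-m_k\le1/(2L)$ and $\sqrt n\le L/36$, its expected gain is at least
$$
L\sqrt n/10-n/2-n\ge L\sqrt n/20 .
$$
At least a quarter of the levels have $s\in[m_1,m_L)$, so $\mathbb E\bar\Gamma\ge L\sqrt n/80$. By (14),
$$
\mathbb E\|\hat m-m\|_{L^2(\mu)}^2\ge\{40(L+1)\}^{-2}\ge cN^{-1/2}.
$$
The monotonized estimator has conditional mean $\hat m$, so $W(\widehat Q^{\rm un},Q)\ge|\hat m-m|$. ∎

### A.7 Proof of Theorem 5

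Coupling two Bellman updates through the same $(R,X',V)$ gives $W(\mathcal TZ,\mathcal TZ')\le\gamma P^\pi W(Z,Z')$ pointwise. With $w_m=W(Z^{(m)},\mathcal TZ^{(m-1)})$, iteration yields
$$
W(Z^{(M)},Z^\pi)\le\sum_{t=0}^{M-1}\gamma^t(P^\pi)^tw_{M-t}+\gamma^M .
$$
By Cauchy–Schwarz and Assumption 3,
$$
\int(P^\pi)^tw_m\,d\nu\le\Big(c_\nu\int w_m^2\,d\bar\mu_m\Big)^{1/2}.
$$
Conditionally on the history before round $m$, Assumption 1 holds with $Q=\mathcal TZ^{(m-1)}$. Apply Theorem 1 with Assumption 2, use Jensen's inequality, and sum the geometric series. ∎

## B Supporting Lemmas

The first lemma is a version of the local entropy argument in Yang and Barron (1999). The second is a standard chaining bound, with its dependence on $w$ made explicit.

**Lemma S2.** Let $\mathcal M$ be a class of $[0,1]$-valued functions that is closed under multiplication by $s\in[0,1]$. Suppose the laws $P_m$ satisfy $\mathrm{KL}(P_m,P_{m'})\le C_0\|m-m'\|_{L^2(\mu)}^2$. Let $R$ be the minimax squared $L^2(\mu)$ risk for estimating $m$ from $N$ independent observations. If $H$ is the entropy of $\mathcal M$, then
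$$
\inf_{t>0}\{t^2+H(t)/N\}\le C(\log N)(R+1/N),
$$
where $C$ depends only on $C_0$.

*Proof.* Let $\Pi(t)$ be the supremum of the sizes of subsets of $\mathcal M$ that lie in a ball of radius $t$ centered in $\mathcal M$ and have pairwise distances greater than $t/2$. Scaling toward zero shows that $\Pi$ is nonincreasing.

By Fano's inequality, $\log\Pi(t)\ge8C_0Nt^2+2\log2$ would imply $R\ge t^2/32$. For $t^2=33R+1/N$ we therefore have $\log\Pi(t)\le CNt^2$.

The class has diameter at most one. Take the least integer $k\ge0$ with $2^kt\ge1$, so that $k\lesssim\log N$. Covering by maximal separated sets and halving the radius $k$ times gives
$$
H(t)\le\sum_{j=1}^k\log\Pi(2^jt)\le CkNt^2 .\qquad∎
$$

**Lemma S3.** Let $(X_i,U_i)$ be i.i.d. with $U_i$ uniform, and let $\mathcal M$ satisfy the entropy condition of Theorem 3. Let
$$
\phi_m(x,u)=1\{u\in S\}\,\phi(x,u,m(x)),
$$
where $|S|=w$, $|\phi|\le1$, and $\phi$ is 1-Lipschitz in its last argument. For $0<\lambda\le1$,
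$$
\mathbb E\sup_{m\in\mathcal M}\big\{|(P_N-P)\phi_m|-\lambda P\phi_m^2\big\}_+\le\frac{C_p\,w}\lambda\Big(\frac A{Nw}\Big)^{2/(2+p)} .
$$

*Proof.* Put $t=\{A/(Nw)\}^{1/(2+p)}$. If $t\ge1$, the left side is at most $2w$ and the claim holds.

Otherwise, let $\bar m$ be a nearest point to $m$ in a minimal sup-norm $t$-cover. Then $P\phi_{\bar m}^2\le2P\phi_m^2+2wt^2$. Bernstein's inequality and a union bound give
$$
\mathbb E\max_{\bar m}\big\{|(P_N-P)\phi_{\bar m}|-\tfrac\lambda2P\phi_{\bar m}^2\big\}_+\lesssim\frac{At^{-p}}{\lambda N}=\frac{wt^2}\lambda .
$$

The differences $\phi_m-\phi_{\bar m}$ are bounded by $t$. They vanish except at the $n_S$ observations with $U_i\in S$, and $\mathbb E\sqrt{n_S}\le\sqrt{Nw}$. Symmetrization and Dudley's entropy bound, applied conditionally on the sample, give
$$
\mathbb E\sup_m|(P_N-P)(\phi_m-\phi_{\bar m})|\le C_p\sqrt{\frac wN}\int_0^t\sqrt{As^{-p}}\,ds\le C_p'\,wt^2 .
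$$
Adding the bounds proves the lemma. ∎
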